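# The Optimal Price of Gap-Weighted Delay without Optimal-Arm Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much reward-dependent delay adds to bandit regret when the optimal arm need not report. Let $G=\max_i\Delta_ih_i$ be the largest product of a suboptimal arm's gap and its delay cutoff. Han (2026) proved an $\Omega(G\log K)$ lower bound and left a matching upper bound open. No such upper bound exists: at long horizons, every learner can be forced to pay $(1-\varepsilon)(K-1)G$. For fixed quantile slack and $2\le K\le\sqrt T$, the optimal delay term is
$$
\Theta\Big(G\min\Big\{K,\ \frac{\log T}{\log\log_KT}\Big\}\Big).
$$
The lower bound survives timestamps, known delay distributions and reports from unselected arms. The upper bound uses none of these, does not require $G$, and keeps the usual logarithmic statistical term. Knowing the optimal mean restores $G\log K$.

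## 1 Introduction

The best supplier in a market may be slow to collect its favorable reviews. A buyer then has no benchmark against which to reject the others, and may have to wait for them one at a time.

Lancewicki et al. (2021) bound regret under reward-dependent delays using quantiles of all arms, including the optimum. Han (2026) removes the optimal-arm quantile. In terms of the largest gap-weighted cutoff $G$, Han obtains a delay term $O(KG)$ and a lower bound $\Omega(G\log K)$. That paper asks whether $O(S_T/\alpha^2+G\log K)$ is achievable, where $S_T$ is the usual statistical term and $\alpha$ is the quantile slack.

We show that it is not. For fixed $\alpha$, the best possible multiplier of $G$ has order
$$
\rho(K,T)=\min\Big\{K,\ \frac{\log T}{\log\log_KT}\Big\}
\tag{1}
$$
(Theorem 1). This is $\Theta(\log K)$ at polynomial horizons and $\Theta(K)$ once $T\ge K^K$. As $K$ grows, $G\log K$ is achievable only if $T=K^{O(1)}$.

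The lower bound makes the learner guess a sequence of hidden bits. One kind of error is expensive but is excused by no long cutoff. The learner must avoid it, and so repeatedly makes the other kind (Section 5). In the extreme case it waits out every suboptimal arm in full, although the optimum reports immediately with probability at least $1-(1+\varepsilon)\Delta_{\min}$.

The matching upper bound needs a new learner. Falling-Threshold Elimination (FTE) lowers its elimination threshold to the worst index among recently trusted arms, and resets it periodically. Between resets, it either pays $O(G)$ or spreads its pulls over all near-optimal arms (Section 4).

## 2 Model and Algorithm

### 2.1 Reports, Cutoffs, and Regret

We use Han's observation model, with $K\ge2$ arms and a known horizon $T\ge2$. In round $t$ the learner picks $A_t$. Nature draws $(Y_t(i),D_t(i))_{i\le K}$ from a fixed law, independently of the past, with $Y_t(i)\in[0,1]$ and $D_t(i)\in\mathbb N_0\cup\{\infty\}$. The pair $(A_t,Y_t(A_t))$ arrives at the end of round $t+D_t(A_t)$ and does not identify $t$.

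We assume a unique optimal arm $*$. Write $\mu_i$ for the means, $\Delta_i=\mu^*-\mu_i$ for the gaps, and $\mathcal I$ for the suboptimal arms. Put
$$
R_T=\mathbb E\sum_{t\le T}\Delta_{A_t},\qquad S_T=\log(eKT)\sum_{i\in\mathcal I}\Delta_i^{-1}.
$$
Fix $c\in[0,1)$ and let $\alpha=1-c$. The *weighted cutoff* of $i\in\mathcal I$ is
$$
h_i=\min\{h\in\mathbb N_0:\ \mathbb E[(1-Y(i))\mathbf 1\{D(i)>h\}]\le c\Delta_i\}.
$$
The *ordinary cutoff* omits the factor $1-Y(i)$, which we call the *deficit*. It is the delay quantile at level $1-c\Delta_i$. An instance is *admissible* if $G=\max_{i\in\mathcal I}\Delta_ih_i$ is finite. The optimal arm's delays are unrestricted.

Ordinary cutoffs dominate weighted ones, so we prove upper bounds for weighted cutoffs. Lower bounds cover weighted cutoffs for all $c$ and ordinary cutoffs for $c>0$. Set $\theta_c=6$ in the first case and $\theta_c=\max\{6,2+\lceil1/c\rceil\}$ in the second. Throughout, $C$ denotes absolute constants.

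### 2.2 Falling-Threshold Elimination

Let $\ell=\log(4KT^3)$ and $\beta(n)=2\sqrt{\ell/n}$. A *check* $(f,w)$ pulls a *filler* arm $f$ for $2w$ consecutive rounds and then scores every arm.

- For $i\ne f$, let $N_i$ be its total pull count and $Z_i$ its total reported deficit. Put $\hat x_i=1-Z_i/N_i$ and $\beta_i=\beta(N_i)$.
- For $f$, let $\zeta$ sum the deficits of its reports arriving in the last $w$ rounds. Put $\hat x_f=\max\{0,1-\zeta/w\}$ and $\beta_f=\beta(w)$.

The check returns $U_i=\hat x_i+\beta_i$ and $L_i=\hat x_i-\beta_i$. We call $\beta_i$ the *width*. Missing rewards count as ones, so $L_i$ need not be below $\mu_i$.

FTE takes an integer $m\ge2$. Epoch $k\ge0$ consists of phases $km,\dots,km+m-1$. Define
$$
t_k=4^{km},\qquad \eta_k=\beta\big(t_k/(4^mK)\big),\qquad \xi_k=4\eta_k/\alpha .
$$

**Algorithm 1 (FTE).** Pull each arm once and set its probe count to one. Initialize the threshold $u_0=0$, the anchor arm $i_0=1$, the filler $f_0=1$, and the trusted set $\mathcal W=\varnothing$. Phase $r$, in epoch $k$, starts with $\mathcal A=\{1,\dots,K\}$.

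1. For $s=0,\dots,r$, run stage $(r,s)$ with $w=2^{r+s}$:
   - Run the check $(f_r,w)$ and delete from $\mathcal A$ each $i\ne i_r$ with $U_i<u_r$.
   - If $w\ge t_k$, add $\mathcal A$ to $\mathcal W$.
   - Make $4^s$ *probes*. Each pulls an arm of $\mathcal A$ with the smallest probe count and increments that count.
2. If this phase ends the epoch, empty $\mathcal W$.
3. Using the last check, choose $i_{r+1}\in\arg\max_iL_i$. With $\min\varnothing=\infty$, set
$$
\lambda_{r+1}=\max_iL_i,\qquad v_{r+1}=\xi_k+\min_{i\in\mathcal W}U_i,\qquad u_{r+1}=\min\{\lambda_{r+1},v_{r+1}\}.
$$
4. Let $f_{r+1}$ be the arm of a uniformly random probe from stage $(r,r)$.

The run stops after $T$ pulls.

## 3 Guarantees from the Gap-Weighted Maximum

**Theorem 1 (optimal delay multiplier).** Let $2\le K\le\sqrt T$.

(i) A learner given only $K,T,c$ satisfies, on every admissible instance,
$$
R_T\le C\big(S_T/\alpha^2+G\rho(K,T)/\alpha^3\big).
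$$

(ii) There are $\kappa_c>0$ and $T_c$, depending only on $\theta_c$, with the following property. If $T\ge T_c$, $B\ge0$, and a learner satisfies $R_T\le T^{1/8}S_T+BG$ on every admissible instance, then $B\ge\kappa_c\,\rho(K,T)$.

Thus inflating the statistical term by $T^{1/8}$ does not improve the order of the multiplier. Part (i) uses Han's calendar-rate learner RATE when the minimum in (1) is $K$. Otherwise it uses the next bound.

**Theorem 2 (FTE).** For every $m\ge2$ and every admissible instance,
$$
R_T\le C\Big[\frac{S_T}{\alpha^2}+G\Big(\frac{\log T}{m}+\Big(\frac4\alpha\Big)^{m+1}\log K\Big)\Big].
\tag{2}
$$

The excess over $G\log K$ disappears when the learner has a benchmark.

**Proposition 1 (a benchmark restores $\log K$).** Suppose that $\Pr(D(*)>0)\le\kappa\alpha\Delta_{\min}$ for some $\kappa\in[0,1)$. Then an elimination learner satisfies
$$
R_T\le C\Big[\frac{S_T}{(1-\kappa)^2\alpha^2}+G\log K\Big].
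$$
If $\mu^*$ is known, the bound holds with $\kappa=0$ and no condition on optimal-arm delays.

Han's $\Omega(G\log K)$ bound allows a known $\mu^*$, so it is tight for that problem.

**Table 1. Delay terms for fixed $c$, up to constants.**

| Result | Delay term | Optimal arm |
|---|---|---|
| Balanced optimism (Han, Thms. 1–2) | $W\log^2(eW)$, $W=\max_ih_i$ | Unrestricted |
| RATE (Han, Prop. 1) | $\sum_i\Delta_ih_i\le KG$ | Unrestricted |
| Every learner (Han, Thm. 7) | $\Omega(G\log K)$ | Mean may be known |
| FTE or RATE (Theorem 1(i)) | $G\rho(K,T)$ | Unrestricted |
| Every learner (Theorem 1(ii)) | $\Omega(G\rho(K,T))$ | Finite delays suffice |
| Elimination (Proposition 1) | $G\log K$ | Prompt, or mean known |

## 4 One Wait per Epoch

We outline the proof of Theorem 2, which Appendix A gives in full. Fillers replay earlier probes, so it suffices to bound probe regret. Apart from statistical error, a phase costs $O(G)$ in waiting. The task is to avoid paying this in each of the $\Theta(\log T)$ phases.

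Call a phase *covered* if its threshold is far enough below $\mu^*$ that all near-optimal arms stay active. Suppose phase $r$ is uncovered. Then no trusted arm has yet shown a substantial gap, since that would have lowered the threshold. Every trusted arm with a substantial gap therefore has a cutoff of order at least $4^r$, and a gap $O(G/4^r)$. All uncovered phases of the epoch together cost $O(G)$.

Covered phases share their pulls with all near-optimal arms. Their cost is controlled by the logarithm of a ratio of arm counts at nearby gap scales, and these logarithms telescope to a multiple of $\log K$. However, each lowering of the threshold can admit arms that are worse by a factor $1/\alpha$. Resetting every $m$ phases limits this effect and gives the last term in (2).

## 5 Information Limits

**Theorem 3 (hidden sparse strings).** Take integers $n\ge b\ge1$, $H\ge1$ and $\theta\ge\theta_c$. Let $K\ge\sum_{j=0}^b\binom nj$, $T\ge H\theta^{2n}$ and $g=H\theta/(\theta-1)$. There is a finite family of admissible instances with binary rewards, finite delays, $G\le g$ and $\Delta_{\min}\ge\frac45\theta^{-2n}$, on which every learner satisfies
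$$
\max_PR_T(P)\ge\Big(1-\frac3\theta\Big)\Big(1-\frac n{\theta b}\Big)ng.
\tag{3}
$$
Each arm has the same delay distribution throughout the family. The bound holds even if the learner knows the family and receives timestamped reports from all $K$ arms in every round.

Arms are binary strings with at most $b$ ones. The optimum is a hidden string whose $j$th bit stays invisible through round $H\theta^{2j}$. While waiting for it, a learner that wrongly guesses one loses about $H$. A learner that wrongly guesses zero loses about $\theta H$, but the arm it plays has a short cutoff and does not raise $G$.

A prior that makes each bit one with probability $1/\theta$ therefore makes both guesses cost about $H$. Such strings are sparse, so few arms support many waits. Appendix B gives the proof.

**Corollary 1 (every wait is paid).** Fix $K\ge2$, $\varepsilon\in(0,1)$ and an integer $\theta\ge\max\{\theta_c,(K+2)/\varepsilon\}$. For all integers $H\ge1$ and $T\ge H\theta^{2K}$, there are $K$ instances with
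$$
G\le g,\qquad \Delta_{\min}\ge\theta^{-2K},\qquad \Pr(D(*)>0)\le(1+\varepsilon)\Delta_{\min},
$$
on which every learner has $\max_PR_T(P)\ge(1-\varepsilon)(K-1)g$.

Take $T=H\theta^{2K}$ and let $H\to\infty$. Then $S_T=O(\log H)=o(g)$, which rules out a uniform $O(S_T/\alpha^2+G\log K)$ bound.

At $c=0$ with weighted cutoffs, Corollary 1 and Proposition 1 also locate a sharp transition. Suppose the optimum delays at most a fraction $\kappa\Delta_{\min}$ of its reports. The best multiplier valid at all horizons is $O(\log K)$ for $\kappa<1$ and $\Theta(K)$ for $\kappa>1$.

## 6 Related Work

Lancewicki et al. (2021) introduce the protocol and the optimistic and pessimistic completion of missing rewards. For reward-independent delays, their elimination learner pays a gap-weighted maximum times $\log K$, with an optimal-arm quantile included. Proposition 1 adapts their harmonic-sum argument. Schlisselberg et al. (2026) bound the cost of loss-dependent delay through the largest mean delay over all arms.

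Han (2026) is the closest work. We take from it the cutoffs, the question, and the arrival-window estimator used for the filler; related windows appear in Pike-Burke et al. (2018). Han's lower bound also reveals one gap scale at a time. It uses up half of the remaining arms per scale, which limits it to $\log K$ scales.

Unequal costs for the two kinds of prediction error are classical in mistake-bound learning (Littlestone and Long, 1993). Our construction creates that asymmetry through delays. Schlisselberg et al. (2025) eliminate against a guessed optimal mean when the delay equals the payoff. Geometric batches appear in Perchet et al. (2016).

## 7 Conclusion and Limitations

For fixed slack, Theorem 1 closes the gap between $G\log K$ and $KG$. Both ends occur, and the horizon determines where a problem lies between them.

The optimal dependence on $\alpha$ remains open. FTE receives $c$, its guarantee is in expectation, and its constants are large. The lower bound does not cover ordinary cutoffs at $c=0$. The full factor $K$ needs a horizon $K^{\Omega(K)}$, which Theorem 1(i) shows is unavoidable.

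## Appendix A. Upper-Bound Proof

**Roadmap.** Appendix A proves Theorems 2 and 1(i). Appendix B proves all lower bounds and can be read independently. Appendix C proves Proposition 1.

Write $\gamma_i=\alpha\Delta_i$, and note that $\ell\le3\log(eKT)$.

### A.1 Accuracy of checks

**Lemma A.1.** With probability at least $1-1/T$, every completed check $(f,w)$ satisfies
$$
U_i\ge\mu_i\ \text{ for all }i,\qquad L_i\le\mu^*-\gamma_i\ \text{ for all }i\in\mathcal I\text{ with }h_i\le w.
\tag{A1}
$$

**Proof.** Arm $i$'s deficit has mean $1-\mu_i$. For $i\in\mathcal I$, its truncated deficit $(1-Y(i))\mathbf 1\{D(i)\le h_i\}$ has mean $\tau_i\ge1-\mu^*+\gamma_i$.

List each arm's outcomes in pull order, extended to an iid sequence. For each $n\le T$, require the first $n$ deficits to average at most $1-\mu_i+\beta(n)$. For $i\in\mathcal I$, require the first $n$ truncated deficits to average at least $\tau_i-\beta(n)$. By Hoeffding's inequality, each requirement fails with probability at most $e^{-\ell}$.

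For $i\ne f$, the sum $Z_i$ is at most the total deficit of its $N_i$ pulls. If $h_i\le w$, it is at least their total truncated deficit, because the arm has been idle for $2w$ rounds. This gives (A1) for $i\ne f$.

For the filler, (A1) is trivial when $w<4\ell$, since then $\beta(w)>1$. Otherwise, fix an arm $f$ and a deterministic interval $I\subseteq[1,T]$ of $w$ rounds. Define
$$
V=\sum_{t\le T}(1-Y_t(f))\mathbf 1\{t+D_t(f)\in I\}.
$$
For $f\in\mathcal I$, define $V'$ in the same way with truncated deficits. Each delay value has at most $w$ origins that arrive in $I$, so $\mathbb EV\le w(1-\mu_f)$. If $I$ starts after round $h_f$, then $\mathbb EV'=w\tau_f$.

Both sums have independent terms in $[0,1]$ and variance at most $w$. Also $\sqrt{2w\ell}+2\ell/3\le w\beta(w)$. Bernstein's inequality gives $V\le\mathbb EV+w\beta(w)$ and $V'\ge\mathbb EV'-w\beta(w)$, each failing with probability at most $e^{-\ell}$. Require these for all arms and intervals.

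When $I$ is the second half of a check, $\zeta\le V$. If $h_f\le w$, every origin contributing to $V'$ lies inside the check, so $\zeta\ge V'$. This gives (A1) for $f$; clipping at zero is harmless because $\mu^*-\gamma_f\ge0$. There are at most $4KT^2$ requirements, and $4KT^2e^{-\ell}=1/T$. $\square$

### A.2 Reduction to probes

Let $\Psi$ be the sum of gaps over all probes. Phase $r\ge1$ has fewer than $16\cdot4^{r-1}$ filler pulls. The conditional mean of $\Delta_{f_r}$ is the average gap over the $4^{r-1}$ probes of stage $(r-1,r-1)$. Adding the initial pulls and the two filler pulls of phase zero gives
$$
R_T\le S_T+2+17\,\mathbb E\Psi.
\tag{A2}
$$
Failure of (A1) adds at most one to $\mathbb E\Psi$. We now bound $\Psi$ assuming (A1).

Let $\mathcal A_{r,s}$ be the set used for the probes of stage $(r,s)$. For a completed stage, let $n_{r,s}$ be the smallest probe count in that set at its end, and put $\omega_{r,s}=\beta(n_{r,s})$. We use three counting facts.

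(a) The phases before $r$ contain at most $\frac49(4^r-1)<4^r/2$ probes.

(b) The stages with $w\le x$ contain at most $3x$ probes. Indeed, those with $r+s=j$ have $s\le j/2$ and contain at most $\frac43 2^j$.

(c) We have $n_{r,s}\ge4^s/K$, because an arm probed in the stage starts with count at least one and ends with count at most $n_{r,s}+1$. Also, (a) gives $n_{r,r-1}\le1+\frac79(4^r-1)\le4^r$.

For $s\ge1$, every arm of $\mathcal A_{r,s-1}$ has width at most $\max\{\beta(w),\omega_{r,s-1}\}$ at the check of stage $(r,s)$. By (c), this maximum equals $\omega_{r,r-1}$ when $s=r$.

### A.3 How far the threshold can fall

Let $r\ge1$ and $i\in\mathcal A_{r,s}\cap\mathcal I$. Call $i$ *pending* at this stage if $4h_i>w$. Then
$$
\Delta_i<4G/w\ \text{ if }i\text{ is pending},\qquad \gamma_i\le\mu^*-u_r+2\beta_i\ \text{ otherwise}.
\tag{A3}
$$
The first bound follows from $\Delta_ih_i\le G$. For the second, a non-anchor arm has $u_r\le U_i\le\mu^*-\gamma_i+2\beta_i$. A non-pending anchor has $h_i\le4^{r-1}$, so the check that selected it gives $u_r\le\lambda_r\le\mu^*-\gamma_i$.

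**Lemma A.2.** For every phase $r\ge2$ in epoch $k$,
$$
\mu^*-u_r\le2\omega_{r-1,r-2}+16G\alpha^{1-m}/t_k.
\tag{A4}
$$

**Proof.** We bound $\lambda_r$ first. If $u_{r-1}\le\mu^*$, the optimum stays active throughout phase $r-1$. Otherwise $\lambda_{r-1}>\mu^*$, and (A1) shows that the anchor $i_{r-1}$ is optimal or has cutoff above $4^{r-2}$. In both cases, an arm with gap at most $16G/4^r$ stays active throughout phase $r-1$. Its value $L_i=U_i-2\beta_i$ at the last check gives
$$
\mu^*-\lambda_r\le2\omega_{r-1,r-2}+16G/4^r.
\tag{A5}
$$
In epoch zero, $v_r\ge\xi_0>1$, so (A5) suffices.

Let $k\ge1$. A stage of epoch $k$ with $w\ge t_k$ has $s-1\ge km-m$. By (c), its active arms already have count at least $t_k/(4^mK)$. Hence
$$
\beta_i\le\eta_k\ \text{ when }i\text{ joins }\mathcal W,\text{ and at every later check with }w\ge t_k.
\tag{A6}
$$
Similarly, $m\ge2$ gives $\omega_{r-1,r-2}\le\eta_k$ throughout the epoch.

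We prove by induction that $\mu^*-v_{km+j}\le16G\alpha^{-j}/t_k$ for $0\le j<m$. At $j=0$ we have $v_{km}=\infty$. Suppose the claim holds through $j$. With (A5), it gives
$$
\mu^*-u_r\le2\eta_k+16G\alpha^{-j}/t_k\qquad(km\le r\le km+j).
$$
By (A3) and (A6), every arm that joins $\mathcal W$ in these phases has $\Delta_i\le\xi_k+16G\alpha^{-j-1}/t_k$. Since $U_i\ge\mu^*-\Delta_i$, the claim follows for $j+1$. Combining it with (A5) proves (A4). $\square$

### A.4 Cold probes

There are at most $2+\log_4T$ phases, so probes with $r\le1$ or $s=0$ cost at most $CS_T$. Call any other probe of an arm $i\in\mathcal I$ *cold* if
$$
\gamma_i\le8\max\{\beta(w),\ \omega_{r,s-1},\ \omega_{r-1,r-2}\},
$$
and *mature* otherwise.

If $\gamma_i\le8\beta(w)$, then $w\le256\ell/\gamma_i^2$. By (b), these probes cost at most $768\ell/(\alpha^2\Delta_i)$ for arm $i$.

Every other cold probe has $\gamma_i\le8\omega_\sigma$ for a reference stage $\sigma$, which is $(r,s-1)$ or $(r-1,r-2)$. A stage with $N$ probes is the reference of at most $4N+\frac{64}3N\le26N$ probes. Their cost is therefore covered by charging $208\omega_\sigma/\alpha$ to each probe of $\sigma$. We charge only stages with $8\omega_\sigma\ge\gamma_*$, where $\gamma_*:=\alpha\Delta_{\min}$.

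Consider a charged probe of arm $j$, made at count $p$. Since $p\le n_\sigma$, its charge is at most $208\beta(p)/\alpha$. If $j\in\mathcal I$ and $\gamma_j\ge416\beta(p)$, this is at most $\Delta_j/2$.

In all other cases, including $j=*$, we have $\gamma_j<416\beta(p)$ and so $p<832^2\ell/\gamma_j^2$. Each count occurs once per arm, and $\sum_{p\le x}\beta(p)\le4\sqrt{\ell x}$. These charges total at most $832^2\ell/(\alpha\gamma_j)$ for arm $j$. All probes that are not mature thus cost at most
$$
\Psi/2+CS_T/\alpha^2.
\tag{A7}
$$

### A.5 Mature probes

Put
$$
\delta_k=\alpha G/t_{k+1},\qquad \bar\delta_k=32G\alpha^{-m}/t_k .
$$
At a mature probe, both $2\beta_i$ and $2\omega_{r-1,r-2}$ are below $\gamma_i/4$. If the arm is not pending, (A3) and (A4) give
$$
\gamma_i\le\tfrac43(\mu^*-u_r),\qquad \Delta_i\le\bar\delta_k .
\tag{A8}
$$
In particular, there are no mature probes when $G=0$. Assume $G>0$.

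By (A3), the pending probes of stage $(r,s)$ cost at most $4G\,2^{s-r}$. Those of one phase therefore cost at most $8G$. For any integer $r_0\ge0$, those with $r\ge r_0$ and $w<4^{r_0}$ cost at most
$$
\sum_{r\ge r_0}\ \sum_{0\le s<2r_0-r}4G\,2^{s-r}\le4G\sum_{r\ge r_0}4^{r_0-r}\le6G.
\tag{A9}
$$

In epoch $k$, set aside pending probes with $w<t_k$ and probes with gap at most $3G/t_{k+1}$. By (A9) and (a), they cost at most $8G$. Call the other mature probes *remaining*. Their gaps lie in $(3G/t_{k+1},\bar\delta_k]$. A phase is *covered* if $u_r\le\mu^*-\delta_k$.

**Covered phases.** Let $M(x)\ge1$ count the arms with gap at most $x$. In a covered phase, all $M(\delta_k)$ such arms stay active. By (a), a probe made at count $p$ therefore has $p-1\le t_{k+1}/(2M(\delta_k))$. Maturity forces $p\ge2$.

Each arm thus receives at most $t_{k+1}/(2M(\delta_k))$ mature probes in the covered phases of the epoch. The remaining probes in those phases cost at most
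$$
\frac{\bar\delta_kt_{k+1}}2\min\Big\{1,\frac{M(\bar\delta_k)}{M(\delta_k)}-1\Big\}\le16G\Big(\frac4\alpha\Big)^m\log_2\frac{M(\bar\delta_k)}{M(\delta_k)}.
$$
Let $J=3+\lceil\log_2(1/\alpha)\rceil\le4/\alpha$. Then $4^{m(J-1)}\ge32\alpha^{-m-1}$, so $\bar\delta_{k+J}\le\delta_k$. The logarithms telescope along each residue class of $k$ modulo $J$. Over all epochs, the cost is at most
$$
16G(4/\alpha)^{m+1}\log_2K.
\tag{A10}
$$

**Uncovered phases.** Here (A8) gives a non-pending mature probe a gap below $\frac43G/t_{k+1}$. Every remaining probe is therefore pending and has $w\ge t_k$, so its arm joins $\mathcal W$. These probes cost at most $8mG$ in epoch zero. For $k\ge1$ there are two cases.

*Case 1: $\xi_k\le\delta_k$.* Let $r$ be the last uncovered phase started in the epoch. It costs at most $8G$. Suppose arm $i$ has a remaining probe in an earlier uncovered phase of the epoch. If $h_i\le4^{r-1}$, then the last check of phase $r-1$, with (A1) and (A6), gives
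$$
\mu^*-\delta_k<u_r\le U_i+\xi_k\le\mu^*-\gamma_i+2\eta_k+\xi_k .
$$
This implies $\gamma_i<\frac52\delta_k$, contradicting $\Delta_i>3G/t_{k+1}$. Hence $h_i>4^{r-1}$ and $\Delta_i<4G/4^r$. By (a), all these earlier probes cost at most $2G$. The epoch costs at most $10G$.

*Case 2: $\xi_k>\delta_k$.* Rearranging gives $t_k>\alpha^4G^2/(64^{m+1}K\ell)$. Across all such epochs, at most $1+\log_4(64^{m+1}K/\alpha^4)$ phases have $4^r<G^2/\ell$. Each costs at most $8G$.

A mature pending probe satisfies $16\sqrt{\ell/w}<\Delta_i<4G/w$, and hence $w<G^2/\ell$. Apply (A9) with the least $r_0\ge0$ such that $4^{r_0}\ge G^2/\ell$. All other phases in Case 2 then cost at most $6G$ together.

### A.6 Summation and tuning

There are $O(1+\log T/m)$ epochs. Adding (A7), (A10) and the other bounds of A.5 gives
$$
\Psi\le\frac\Psi2+\frac{CS_T}{\alpha^2}+CG\Big(\frac{\log T}m+m+\log\frac K\alpha+\Big(\frac4\alpha\Big)^{m+1}\log K\Big).
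$$
The last term absorbs $m+\log(K/\alpha)$. Subtracting $\Psi/2$ and applying (A2) proves Theorem 2.

For Theorem 1(i), put $X=\log_KT\ge2$. Han (2026, Proposition 1) shows that RATE, given only $K$ and $T$, satisfies
$$
R_T\le8\sum_{i\in\mathcal I}\Delta_ih_i+\frac{1024\log(2KT(T+1)^3)}{\alpha^2}\sum_{i\in\mathcal I}\frac1{\Delta_i}+1
$$
on every admissible instance. This suffices when $\rho(K,T)=K$. Otherwise run FTE with
$$
m=\max\Big\{2,\Big\lfloor\frac{\log X}{2\log(4/\alpha)}\Big\rfloor\Big\}.
$$
Then $m\ge\log X/(4\log(4/\alpha))$ and $(4/\alpha)^{m+1}\le(4/\alpha)^3\sqrt X$. Finally, $\sqrt X\log K=\log T/\sqrt X\le\log T/\log X$. Substituting into (2) completes the proof. $\square$

## Appendix B. Sparse-String Lower Bound

### B.1 The instances

For $j\ge1$, let
$$
a_j=\theta^{1-2j},\qquad z_j=\theta^{-2j},\qquad q_j=a_j+z_j,\qquad d_j=H/z_j,
$$
and set $z_0=1$, $d_0=0$. A geometric sum gives
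$$
\sum_{l>j}q_l\le z_j/(\theta-1)\qquad(j\ge0).
\tag{B1}
$$
Let $\mathcal X$ be the set of strings in $\{0,1\}^n$ with at most $b$ ones. There is one arm for each $x\in\mathcal X$. Any further arms have reward zero and delay zero.

For each $y\in\mathcal X$, instance $P_y$ has independent arms, and arm $x$ has the following law.

| Delay | Probability | Reward |
|---|---|---|
| $0$ | $\frac12-\sum_jx_ja_j$ | $0$ |
| $0$ | $\frac12-\sum_jx_jz_j$ | $1$ |
| $d_j$, for $1\le j\le n$ | $x_jq_j$ | $0$ if $x$ and $y$ first differ at $j$; otherwise $1$ |

The probabilities sum to one, are nonnegative by (B1), and do not depend on $y$.

### B.2 Gaps and cutoffs

Arm $y$ has mean $\frac12+\sum_ly_la_l$. If $x$ first differs from $y$ at $j$, its mean is $\frac12+\sum_lx_la_l-x_jq_j$. Therefore
$$
\mu_y-\mu_x=\begin{cases}a_j+\epsilon_x,&x_j=0,\\ z_j+\epsilon_x,&x_j=1,\end{cases}\qquad \epsilon_x=\sum_{l>j}(y_l-x_l)a_l,\qquad|\epsilon_x|\le\frac{z_j}{\theta-1}.
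\tag{B2}
$$
So $y$ is the unique optimum, and $\Delta_x\ge z_j\frac{\theta-2}{\theta-1}\ge\frac45\theta^{-2n}$. The further arms have gap at least $1/2$ and cutoff zero.

Put $h=d_j$ if $x_j=1$, and $h=d_{j-1}$ if $x_j=0$. Every outcome of $x$ with delay above $h$ has delay $d_l$ for some $l>j$, and so has reward one. The weighted cutoff is thus at most $h$ for every $c$. By (B1), these outcomes have total probability at most $\Delta_x/(\theta-2)$. The ordinary cutoff is therefore also at most $h$ when $\theta\ge2+1/c$.

If $x_j=1$, then $\Delta_xh\le H\theta/(\theta-1)=g$. If $x_j=0$, then $\Delta_x\le2a_j\le z_{j-1}$, so $\Delta_xh\le H$. Hence $G\le g$ in every instance.

### B.3 The cost of each bit

Draw $y$ once, before the run. Set each successive bit to one with probability $1/\theta$ until $b$ ones have appeared, and set all later bits to zero. Write $y_{<j}$ for the first $j-1$ bits, and let $E_j$ be the event that they contain fewer than $b$ ones. Markov's inequality gives $\Pr(E_j)\ge1-n/(\theta b)$.

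For every arm and round, draw the delay and any immediate reward independently of $y$. This is possible because their probabilities do not depend on $y$. The reward at delay $d_l$ is determined by the arm and $y_1,\dots,y_l$.

Fix a round $t$ with $d_{j-1}<t\le d_j$. No outcome with delay $d_j$ or more has arrived. The entire history is therefore a function of $y_{<j}$ and of randomness independent of $y$. This remains true with timestamps and reports from all arms. Consequently, $A_t$ and $y_j$ are independent given $y_{<j}$.

Condition on $A_t$ and on a prefix $y_{<j}$ in $E_j$. There are three cases.

- If $A_t$ is a further arm or differs from $y$ before position $j$, its gap is at least $z_j$.
- If it matches the prefix and its $j$th bit is zero, (B2) gives expected gap at least $\frac1\theta\big(a_j-\frac{z_j}{\theta-1}\big)\ge(1-2/\theta)z_j$.
- If it matches the prefix and its $j$th bit is one, the expected gap is at least $(1-\frac1\theta)\frac{\theta-2}{\theta-1}z_j=(1-2/\theta)z_j$.

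There are at least $(1-\theta^{-2})H/z_j$ such rounds, and $d_n\le T$. Summing over $j$ gives
$$
\mathbb E_yR_T(P_y)\ge n\Big(1-\frac n{\theta b}\Big)\Big(1-\frac2\theta\Big)(1-\theta^{-2})H .
$$
We may assume $n\le\theta b$, since (3) is otherwise trivial. Now $H=(1-1/\theta)g$, and
$$
(1-1/\theta)(1-2/\theta)(1-\theta^{-2})\ge1-3/\theta .
$$
Some $y$ attains at least the average. This proves Theorem 3. $\square$

### B.4 Proof of Corollary 1

Take $b=1$ and $n=K-1$. Then $\mathcal X$ consists of the zero string and the unit strings $e_1,\dots,e_n$. The factor multiplying $ng$ in (3) is at least $1-(K+2)/\theta\ge1-\varepsilon$.

If $y=0$, the optimum always reports immediately. If $y=e_j$, its delayed mass is $q_j=(1+1/\theta)a_j$. The gaps are then $a_j$ for the zero string, $a_j-a_l$ for $e_l$ with $l>j$, and $a_j+z_l$ for $e_l$ with $l<j$. Thus $\Delta_{\min}\ge(1-\theta^{-2})a_j$, and $q_j/\Delta_{\min}\le\theta/(\theta-1)\le1+\varepsilon$. $\square$

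### B.5 Proof of Theorem 1(ii)

With $X=\log_KT\in[2,\log_2T]$, choose
$$
\theta=\theta_c\lceil X\rceil,\qquad n=\min\Big\{K-1,\Big\lfloor\frac{\log T}{16\log\theta}\Big\rfloor\Big\},\qquad b=\lceil2n/\theta\rceil,\qquad H=\lfloor T^{7/8}\rfloor .
$$
For $T$ large in terms of $\theta_c$, we have $n\ge b\ge1$. Also $\theta^{2n}\le T^{1/8}$, so $H\theta^{2n}\le T$.

There are enough arms. If $b=1$, then $|\mathcal X|=n+1\le K$. If $b\ge2$, then $2n/\theta\le b\le4n/\theta$, and
$$
|\mathcal X|\le(en/b)^b\le\theta^{8n/\theta}\le T^{1/(2\theta)}\le T^{1/X}=K .
$$

Theorem 3 now gives an instance with $G\le g$ and $R_T\ge ng/4$. Since $K\le\sqrt T$ and $\Delta_{\min}\ge\frac45T^{-1/8}$, we have $T^{1/8}S_T=O(T^{3/4}\log T)$. This is at most $g/8$ for large $T$. The assumed guarantee therefore forces
$$
B\ge\frac n8\ge\frac1{16}\min\Big\{K,\frac{\log T}{16\log\theta}\Big\}.
$$
Finally, $\log\theta\le(2+\log_2\theta_c)\log X$, which gives $B\ge\kappa_c\,\rho(K,T)$. $\square$

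## Appendix C. Elimination against a Benchmark

We prove Proposition 1. Start with all arms in $\mathcal A_0$. In stage $s\ge0$, let $K_s=|\mathcal A_s|$ and pull each member $2^s$ times. Then run a check with a uniformly random filler from $\mathcal A_s$ and $w=K_s2^s$. Permanently delete the arms with $U_i<u$, unless this would delete them all.

If $\mu^*$ is known, take $u=\mu^*$. Otherwise take $u=\max_{j\in\mathcal A_s}\{F_j/N_j-\beta(N_j)\}$, where $F_j$ is arm $j$'s reported reward sum.

Lemma A.1 applies to these checks. Add two Hoeffding requirements for every $n\le T$:

- The first $n$ rewards of each arm $j$ average at most $\mu_j+\beta(n)$.
- The optimum's first $n$ values of $Y\mathbf 1\{D=0\}$ average at least their mean minus $\beta(n)$.

The total failure probability is at most $2/T$. Outside failure, $u\le\mu^*$, the optimum survives, and $u\ge\mu^*-\kappa\alpha\Delta_{\min}-2\beta(2^s)$. By (A1), arm $i\in\mathcal I$ is deleted as soon as
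$$
K_s2^s\ge h_i\qquad\text{and}\qquad2^s>\nu_i:=\frac{64\ell}{(1-\kappa)^2\gamma_i^2}.
\tag{C1}
$$

Given the past, each member of $\mathcal A_s$ is pulled at most $3\cdot2^s$ times in expectation during stage $s$. Hence $R_T\le3\,\mathbb EQ$, where $Q=\sum_s2^s\sum_{i\in\mathcal A_s}\Delta_i$ and the sum runs over started stages. For $s\ge1$, the completed stage $s-1$ lasts at least $K_s2^s$ rounds. So $Q\le S_T+T$, and failure contributes $O(S_T)$.

Outside failure, let $s_i$ be the last started stage containing $i$. If $s_i\ge1$, then (C1) failed at stage $s_i-1$. Thus $2^{s_i-1}\le\nu_i+h_i/K_{s_i}$, which also holds when $s_i=0$. Order the suboptimal arms by decreasing $s_i$. The $j$th has $K_{s_i}\ge j$, so
$$
Q\le\sum_{i\in\mathcal I}\Delta_i2^{s_i+1}\le4\sum_{i\in\mathcal I}\Delta_i\nu_i+4G(1+\log K).
$$
This proves Proposition 1. $\square$
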